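\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\nE}[1]{\|#1\|_{E}}
\newcommand{\calib}{\operatorname{calibrate}}

\title{A Short Convergence Proof for Federated Adaptive\\
Gradient Methods with Non-IID Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated adaptive gradient methods (AGMs) combine local stochastic gradient
steps on the clients with an Adam or AMSGrad step on the server. Tong, Liang
and Bi stated a nonconvex convergence theorem for calibrated versions of these
methods under partial participation and unbalanced, non-IID data. We give a
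short, self-contained proof of it. One three-term identity handles the momentum
and the adaptive stepsize together, for both server rules and all three
calibrations. The argument needs no auxiliary sequence, no recursion for the
client drift, and no monotonicity of the second-order momentum. It also makes
the hidden constant explicit. This constant contains a factor $\eta^{-1/2}$,
where $\eta$ is the base learning rate, and an example shows that the factor
cannot be removed.
\end{abstract}

\section{Introduction}

In federated learning (FL), $N$ clients keep their data private and cooperate
through a server to solve
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^d} f(x)=\sum_{i=1}^N p_i f_i(x),
\end{equation}
where $f_i$ is the possibly nonconvex loss of client $i$ and $(p_i)$ is a
probability vector. The losses and weights may differ between clients. In each
of $T$ rounds only $S$ clients are active, and each takes $K$ local steps before
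communicating.

FedAvg \citep{mcmahan} averages the resulting local models. \citet{reddi21} and
\citet{tong20} instead pass the average displacement to an adaptive method,
such as Adam \citep{kingma} or AMSGrad \citep{reddi18}. Let $\eta$ be the base
learning rate of the server, let $[\mu_l,\mu_u]$ contain the adaptive stepsizes,
and let $\sigma_g^2$ bound the gradient dissimilarity. The main theorem of
\citet{tong20} asserts that, for a suitable inner stepsize
\begin{equation}\label{eq:adm}
\gamma<\min\Big\{\frac1{8LK},\ \frac1K\sqrt{\frac{\mu_l}{10\mu_u}}\Big\},
\end{equation}
the expected squared gradient norm, averaged over the rounds, is $O(R_T)$, where
\begin{equation}\label{eq:R}
R_T=\sqrt{\frac{\mu_u}{\mu_l^3\eta KT}}+\frac{K\sigma_g^2}{T}
+\Big(1+\frac1S\Big)\sqrt{\frac{\mu_u^3\eta^3K}{\mu_lT}} .
\end{equation}
Their proof passes to an auxiliary sequence, imports a drift lemma from
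\citet{reddi21}, and is repeated for each calibration. It assumes that the
second-order momentum $v_t$ is nondecreasing, which can fail for Adam. It also
averages over the current update while holding $v_t$ fixed, although $v_t$
depends on that update.

The analysis of \citet{reddi21} is written for zero first-order momentum.
\citet{wang22} allow momentum with an AMSGrad server and obtain a speedup in the
number of clients, which we do not pursue. They use an auxiliary sequence, and
note that their proof needs a nondecreasing $v_t$. Auxiliary sequences also
underlie the analyses of \citet{lili} and \citet{wang24}. \citet{lee} allow an
Adam server, but assume full-batch client gradients. \citet{wang26} study a
different, scalar AdaGrad rule. In the centralized setting, the short proofs of
\citet{defossez} and \citet{guo} obtain convergence by sending the momentum
parameters $\beta_2$ and $\beta_1$, respectively, to one. Both are fixed in the
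theorem considered here.

We work directly with the iterates. We expand the momentum into past updates,
and pair each update with the gradient and the stepsize that were known just
before it was drawn. The errors come only from the movement of the iterates and
of the stepsizes, and Cauchy--Schwarz bounds them. The ingredients have
precedents. The expansion of the momentum follows \citet{defossez}, whose
technique is the closest to ours. Replacing a stepsize by one known in advance
appears in \citet{zaheer}, \citet{ward} and \citet{reddi21}. \citet{chen19}
bound Adam-type methods through the variation of their stepsizes, and
\citet{stich} bounds local drift by the second moment of the gradients. Our
contribution is to combine these ideas so that nothing further is needed.

The paper contains three results:
\begin{enumerate}
\item An explicit inequality for any bounded adaptive stepsizes, in which the
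server rule enters through a single number (Lemma~\ref{lem:descent}).
\item The bound $O(R_T)$ for FedAdam and FedAMSGrad, with all three
calibrations, all $\beta_1,\beta_2\in[0,1)$ and all $T,K,S$
(Theorem~\ref{thm:main}).
\item Examples showing that the hidden constant must depend on $\eta$, and that
FedAdam needs some regularity of the calibration
(Proposition~\ref{prop:examples}).
\end{enumerate}

\noindent\textbf{Notations.} Products $a\odot b$, quotients, powers, maxima and
inequalities of vectors act coordinatewise. The Euclidean and $\ell_1$ norms are
$\|\cdot\|$ and $\|\cdot\|_1$. For a random vector, $\nE{X}=(E\|X\|^2)^{1/2}$.
We write $E_t$ for expectation given the history before round $t$. The point
$x_0$ is fixed; if it is random, we condition on it.

\section{Methods}

\subsection{Federated AGMs.}
We recall the algorithm of \citet{tong20}, with a constant inner stepsize
$\gamma$ as in their proof. In round $t$ the server draws a multiset $S_t$ of
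$S$ clients. Each of them starts from $x^{(i)}_{t,0}=x_t$ and takes $K$
stochastic gradient steps $x^{(i)}_{t,k+1}=x^{(i)}_{t,k}-\gamma g^{(i)}_{t,k}$.
Starting from $m_{-1}=v_{-1}=0$, with $\beta_1,\beta_2\in[0,1)$, the server
computes
\begin{align*}
\Delta_t&=\frac1S\sum_{i\in S_t}\big(x_t-x^{(i)}_{t,K}\big), &
m_t&=\beta_1m_{t-1}+(1-\beta_1)\Delta_t,\\
\hat v_t&=\beta_2v_{t-1}+(1-\beta_2)\Delta_t^2, &
v_t&=\begin{cases}\hat v_t&\text{(FedAdam)},\\
\max\{\hat v_t,v_{t-1}\}&\text{(FedAMSGrad)},\end{cases}\\
h_t&=1/\calib(v_t), &
x_{t+1}&=x_t-\eta\,h_t\odot m_t .
\end{align*}
Here $\Delta_t$ is the virtual direction and $h_t$ is the adaptive stepsize. We
put $\tau=K\gamma$.

\subsection{Calibration Schemes.}
Table~\ref{tab:cal} lists the $\epsilon$-calibration of Adam, the
$p$-calibration \citep{chen20} and the softplus, or $s$-, calibration
\citep{tong19}. Each is increasing in $v$, so $h_t\le\mu_u=1/\calib(0)$. Each
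also satisfies
\begin{equation}\label{eq:lip}
\Big|\frac1{\calib(a)}-\frac1{\calib(b)}\Big|\le\Lambda\,|\sqrt a-\sqrt b|
\qquad(a,b\ge0).
\end{equation}
To check this, differentiate in $u=\sqrt v$. For the $\epsilon$- and
$s$-schemes the denominator has slope at most one, which gives
$\Lambda=\mu_u^2$. For the $p$-scheme,
$2pu(u^2+\epsilon)^{-p-1}\le p\,\epsilon^{-p-1/2}$ because
$2u\sqrt\epsilon\le u^2+\epsilon$.

\begin{table}[h]
\centering
\caption{The constants of the three schemes.}\label{tab:cal}
\begin{tabular}{c|ccc}
\toprule
 & $\epsilon$-calibration & $p$-calibration & $s$-calibration\\
\midrule
$\calib(v)$ & $\sqrt v+\epsilon$ & $(v+\epsilon)^p$ &
$\beta^{-1}\log(1+e^{\beta\sqrt v})$\\
$\mu_u$ & $1/\epsilon$ & $\epsilon^{-p}$ & $\beta/\log2$\\
$\Lambda$ & $\mu_u^2$ & $p\,\epsilon^{-p-1/2}$ & $\mu_u^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis}

The assumptions are those of \citet{tong20}. The finiteness of $D$ below is
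implicit in their proof, and Assumption~\ref{as:mu} is the stepsize hypothesis
in their theorem. We do not need their dissimilarity assumption, so any
$\sigma_g\ge0$ may be used in \eqref{eq:R}.

\begin{assumption}\label{as:f}
Each $\nabla f_i$ is $L$-Lipschitz and satisfies $\|\nabla f_i\|\le G_i$, and
$D=f(x_0)-\inf f$ is finite. Given everything that precedes it, including $S_t$,
the vector $g^{(i)}_{t,k}$ has mean $\nabla f_i(x^{(i)}_{t,k})$ and variance at
most $\sigma_i^2$.
\end{assumption}

\begin{assumption}\label{as:sample}
The members of $S_t$ are drawn with replacement from $(p_i)$, independently of
the past.
\end{assumption}

\begin{assumption}\label{as:mu}
Almost surely, $0<\mu_l\le h_t\le\mu_u$ for $-1\le t<T$.
\end{assumption}

Set $\kappa=\mu_u/\mu_l$ and
\[
M^2=\sum_{i=1}^Np_i(G_i^2+\sigma_i^2),\qquad
\Gamma^2=\frac1T\sum_{t=0}^{T-1}E\|\nabla f(x_t)\|^2,\qquad
\rho^2=\frac1T\sum_{t=0}^{T-1}E\|h_t-h_{t-1}\|^2 .
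\]
Our goal is to bound $\Gamma^2$. Note that $\Gamma\le M$ always, since
$\|\nabla f\|\le\sum_ip_iG_i\le M$. The first lemma contains all that we use
about the clients, and the second all that we use about $v_t$.

\begin{lemma}\label{lem:local}
Under Assumptions \ref{as:f} and \ref{as:sample},
\[
E_t\|\Delta_t\|^2\le\tau^2M^2,\qquad
\|E_t\Delta_t-\tau\nabla f(x_t)\|\le L\tau^2M .
\]
\end{lemma}

\begin{lemma}\label{lem:rho}
Let Assumptions \ref{as:f}--\ref{as:mu} hold.
\begin{enumerate}
\item[(a)] For FedAdam or FedAMSGrad with a calibration satisfying
\eqref{eq:lip}, $\rho^2\le2\Lambda^2\tau^2M^2$.
\item[(b)] For FedAMSGrad with any nondecreasing calibration,
$\rho^2\le d\mu_u^2/T$.
\end{enumerate}
\end{lemma}

The third lemma is the descent estimate. It places no restriction on $\gamma$,
on $\eta$, or on the form of the calibration.

\begin{lemma}\label{lem:descent}
Under Assumptions \ref{as:f}--\ref{as:mu},
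\begin{equation}\label{eq:descent}
\Gamma^2\le\frac{2}{(1-\beta_1)^2\mu_l}
\Big(\frac{D}{\eta\tau T}+\eta\tau L\mu_u^2M^2\Big)
+\frac{M^2(\mu_uL\tau+\rho)^2}{(1-\beta_1)^4\mu_l^2}.
\end{equation}
\end{lemma}

Choosing $\gamma$ now gives the theorem of \citet{tong20} with an explicit
constant.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:f}--\ref{as:mu} hold. Put
$r=\sqrt2\Lambda M/(\eta\mu_u^2)$ in case (a) of Lemma~\ref{lem:rho}, or
$r=\sqrt d$ in case (b), and let
\[
C_0=\frac{2(D+LM^2)}{(1-\beta_1)^2},\qquad
\theta=\frac1{(1-\beta_1)^2}\Big(\frac{8L+4}{\eta\mu_u}+r\Big).
\]
Take $\gamma=1/(\eta\mu_uK\sqrt T)$ if $T>\kappa^2\theta^2$, and any $\gamma$
satisfying \eqref{eq:adm} otherwise. Then \eqref{eq:adm} holds and, for all
$T,K,S\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}E\|\nabla f(x_t)\|^2\ \le\ \frac{C\kappa}{\sqrt T}
\ \le\ \frac{C}{2\sqrt\eta}\,R_T,\qquad
C=C_0+M^2\min\Big\{\theta,\frac{\kappa\theta^2}{\sqrt T}\Big\}.
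\]
\end{theorem}

For every $T$ we have $C\le C_0+M^2\theta$, which is free of $T$, $K$, $S$,
$\mu_l$, $\sigma_g$ and $\beta_2$. In the usual range $\mu_u\ge1$, the number
$\theta$ is also bounded independently of the calibration parameters, except for
$p$-FedAdam. The original proof discards terms of lower order in $T$, and in
that regime there is no exception. Once $T\ge\kappa^2\theta^4$ we have
$C\le C_0+M^2$, which depends only on $D$, $L$, $M$ and $\beta_1$.

The factor $\eta^{-1/2}$ is a constant for a given base learning rate, and it
belongs in the original derivation too. The stepsize chosen there has
$\tau=\Theta(\sqrt{K/(\kappa T)})$. With it, the first two terms of
\eqref{eq:descent} are of the order of $\eta^{-1/2}$ times the two square roots
in \eqref{eq:R}. In \citet{tong20} the factor disappears when $1/\eta$ is moved
under a square root without being squared.

\begin{corollary}[$\epsilon$-, $p$- and $s$-Federated AGMs]\label{cor:cal}
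Let Assumptions \ref{as:f} and \ref{as:sample} hold, and let the stochastic
gradients be almost surely bounded by a constant. Use either server rule, any
scheme of Table~\ref{tab:cal}, any $\eta>0$, and $\gamma=1/(\eta\mu_uK\sqrt T)$.
Then, for all sufficiently large $T$,
\[
\min_{0\le t<T}E\|\nabla f(x_t)\|^2\le\frac{2(C_0+M^2)}{\sqrt T}.
\]
\end{corollary}

This includes the choice $\eta=\Theta(1/K)$ in the three corollaries of
\citet{tong20}, whose bounds are at least $T^{-1/2}$ when $\epsilon\le1\le\beta$.
The boundedness hypothesis serves only to verify Assumption~\ref{as:mu}; the
bound on $E v_t$ used there does not give an almost sure lower bound on $h_t$.
The hypothesis follows from Assumption~\ref{as:f} when each client samples
uniformly from a fixed finite set of mini-batches.

These results do not conflict with the divergence examples for Adam
\citep{reddi18}. Here the server's input $\Delta_t$ shrinks with $\gamma$ while
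the calibration stays fixed, so $h_t$ varies slowly.

\section{Examples}

Two one-dimensional examples mark the limits of the statement.

\begin{proposition}\label{prop:examples}
\leavevmode
\begin{enumerate}
\item[(a)] There is a fixed problem on which $\epsilon$-FedAMSGrad, with
$\eta=K^{-1/2}$, $\mu_l=\frac12$ and $\mu_u=1$, satisfies
\[
\Gamma^2\ge\frac1{6\sqrt T}\qquad\text{and}\qquad
R_T=4\sqrt{\frac{2\eta}T}+\frac KT
\]
for all $K\ge1$, all $T\ge2$ and every $\gamma$ satisfying \eqref{eq:adm}.
\item[(b)] There are a problem and an increasing calibration for which FedAdam
satisfies Assumptions \ref{as:f}--\ref{as:mu} and $R_T=O(T^{-1/2})$, but
$\Gamma^2=\Omega(T^{-1/3})$ uniformly over all $\gamma$ satisfying
\eqref{eq:adm}.
\end{enumerate}
\end{proposition}

By (a), the factor $\eta^{-1/2}$ in Theorem~\ref{thm:main} is sharp as
$T\to\infty$. By (b), bounds on the adaptive stepsize alone do not suffice for
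FedAdam, so some property of the calibration such as \eqref{eq:lip} must be used.

\section{Conclusion}

The convergence of Federated AGMs follows from two facts: the virtual direction
is a nearly unbiased multiple of the gradient, and the adaptive stepsize changes
little between rounds. One descent estimate turns these facts into the theorem
of \citet{tong20} for both server rules and all three calibrations. A new server
rule with bounded stepsizes requires only a new bound on $\rho$.

\appendix
\section{Theoretical Analysis Details}

\subsection{Prepared Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $M_i^2=G_i^2+\sigma_i^2$, and let $E'$ denote expectation given $S_t$ and
the history before round $t$. For $i\in S_t$ we have
$E'\|g^{(i)}_{t,k}\|^2\le M_i^2$, hence
$E'\|x^{(i)}_{t,k}-x_t\|\le k\gamma M_i\le\tau M_i$. By smoothness,
$\|E'g^{(i)}_{t,k}-\nabla f_i(x_t)\|\le L\tau M_i$. Since $\Delta_t/\tau$ is the
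average of the $SK$ vectors $g^{(i)}_{t,k}$, convexity gives
\[
E'\|\Delta_t\|^2\le\frac{\tau^2}S\sum_{i\in S_t}M_i^2,\qquad
\Big\|E'\Delta_t-\frac\tau S\sum_{i\in S_t}\nabla f_i(x_t)\Big\|
\le\frac{L\tau^2}S\sum_{i\in S_t}M_i .
\]
Average over $S_t$ and use $\sum_ip_iM_i\le M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
(a) By \eqref{eq:lip} and $(\sqrt a-\sqrt b)^2\le|a-b|$, we have
$\|h_t-h_{t-1}\|^2\le\Lambda^2\|v_t-v_{t-1}\|_1$. For FedAMSGrad,
$0\le v_t-v_{t-1}\le\Delta_t^2$. For FedAdam,
$|v_t-v_{t-1}|\le\Delta_t^2+v_{t-1}$, and $E\|v_{t-1}\|_1\le\tau^2M^2$ by
Lemma~\ref{lem:local} and induction. In both cases
$E\|v_t-v_{t-1}\|_1\le2\tau^2M^2$.

(b) Each coordinate of $h_t$ is nonincreasing and lies in $[0,\mu_u]$, so its
squared increments sum to at most $\mu_u^2$.
\end{proof}

\subsection{Convergence Analysis of Federated AGMs in the Nonconvex Setting}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
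Write $m_t=\sum_{k=0}^tw_k\Delta_{t-k}$ with $w_k=(1-\beta_1)\beta_1^k$. These
weights satisfy $\sum_{k\ge0}w_k=1$ and $\sum_{k\ge0}kw_k=\beta_1/(1-\beta_1)$.
Lemma~\ref{lem:local} gives $\nE{m_t}\le\tau M$, so
\begin{equation}\label{eq:move}
\nE{x_{t+1}-x_t}\le\eta\mu_u\tau M .
\end{equation}
Put $Q=\eta\tau L\mu_u^2M^2$. Take expectations in the smoothness inequality
\[
f(x_{t+1})\le f(x_t)-\eta\langle\nabla f(x_t),h_t\odot m_t\rangle
+\tfrac L2\|x_{t+1}-x_t\|^2,
\]
sum over $t<T$, and divide by $\eta\tau T$. Grouping the terms by the lag $k$,
we obtain
\begin{equation}\label{eq:upper}
\sum_{k=0}^{T-1}w_kJ_k\le\frac D{\eta\tau T}+\frac Q2,\qquad
J_k=\frac1{\tau T}\sum_{s=0}^{T-1-k}
E\langle\nabla f(x_{s+k}),h_{s+k}\odot\Delta_s\rangle .
\end{equation}

To bound $J_k$ from below, let $a_s=\nE{\nabla f(x_s)}$ and use the identity
\begin{align*}
\langle\nabla f(x_{s+k}),h_{s+k}\odot\Delta_s\rangle
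={}&\underbrace{\langle\nabla f(x_s),h_{s-1}\odot\Delta_s\rangle}_{A_1}
+\underbrace{\langle\nabla f(x_s),(h_{s+k}-h_{s-1})\odot\Delta_s\rangle}_{A_2}\\
&+\underbrace{\langle\nabla f(x_{s+k})-\nabla f(x_s),
h_{s+k}\odot\Delta_s\rangle}_{A_3}.
\end{align*}
Both $x_s$ and $h_{s-1}$ are known before round $s$. We may therefore replace
$\Delta_s$ by $E_s\Delta_s$ in $EA_1$, and we also have
$E[\|\nabla f(x_s)\|^2\|\Delta_s\|^2]\le a_s^2\tau^2M^2$.
Lemma~\ref{lem:local}, Cauchy--Schwarz and \eqref{eq:move} then give
\[
EA_1\ge\tau\mu_la_s^2-\mu_uL\tau^2Ma_s,\qquad
E|A_2|\le\tau Ma_s\nE{h_{s+k}-h_{s-1}},\qquad
E|A_3|\le k\tau Q .
\]
Sum over $0\le s\le T-1-k$. By Cauchy--Schwarz, $\sum_sa_s\le T\Gamma$ and
\[
\sum_sa_s\nE{h_{s+k}-h_{s-1}}
\le\sum_{j=0}^k\sum_sa_s\nE{h_{s+j}-h_{s+j-1}}\le(k+1)T\Gamma\rho .
\]
Keeping the nonnegative terms $\tau\mu_la_s^2$ only for $k=0$, we find
\[
J_k\ge\mu_l\Gamma^2\,\mathbf 1_{\{k=0\}}
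-M\Gamma\big(\mu_uL\tau+(k+1)\rho\big)-kQ .
\]
Insert this in \eqref{eq:upper} and multiply by $1-\beta_1$. Since
$\beta_1+(1-\beta_1)/2\le1$,
\[
(1-\beta_1)^2\mu_l\Gamma^2\le\frac D{\eta\tau T}+Q+M(\mu_uL\tau+\rho)\,\Gamma .
\]
Finally, $\Gamma^2\le a+b\Gamma$ implies $\Gamma^2\le2a+b^2$, which is
\eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z=\kappa\theta/\sqrt T$, so that
$C\kappa/\sqrt T=C_0\kappa/\sqrt T+M^2\min\{z,z^2\}$. If $z\ge1$, the first
inequality follows from $\Gamma\le M$. If $z<1$, then
\[
\tau=\frac1{\eta\mu_u\sqrt T}<\frac1{(8L+4)\kappa},
\]
which implies \eqref{eq:adm} because $\kappa\ge1$. Lemma~\ref{lem:rho} gives
$\rho\le r\mu_u/\sqrt T$, so
$\mu_uL\tau+\rho\le(1-\beta_1)^2\theta\mu_u/\sqrt T$. Hence \eqref{eq:descent}
yields $\Gamma^2\le C_0\kappa/\sqrt T+M^2z^2$, as required.

The two square roots in \eqref{eq:R} have product $\eta\kappa^2/T$. Thus
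$R_T\ge2\kappa\sqrt{\eta/T}$ by the AM--GM inequality, which proves the second
inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cal}]
If $\|g^{(i)}_{t,k}\|\le B$, then $v_t\le\tau^2B^2$ for both rules, by induction.
By \eqref{eq:lip}, $h_t\ge\mu_u-\Lambda\tau B\ge\mu_u/2$ for large $T$. Apply
Theorem~\ref{thm:main} with $\kappa=2$ and $T>4\max\{\theta^2,\theta^4\}$.
\end{proof}

\section{Details of the Examples}

Nothing in this section is used in the proof of Theorem~\ref{thm:main}. Let
$\phi(0)=0$ and $\phi'(y)=\max\{-2,\min\{y,2\}\}$. Both examples have two
clients with losses $\phi(x-\xi)$, where the label $\xi\in[-1,1]$ has mean zero
under $(p_i)$. Take exact gradients, $x_0=1$, $S=1$ and $\beta_1=\beta_2=0$.
Then $L=1$, and \eqref{eq:adm} forces $\tau<1/8$.

If $x_t\in[-1,1]$ and the label $\xi_t$ is drawn, then $\Delta_t=q(x_t-\xi_t)$
with $q=1-(1-\gamma)^K\le\tau$. In both examples $\eta\le1$, and $|\Delta_t|<1$
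gives $h_t\in[\frac12,1]$. Thus $x_{t+1}$ is a convex combination of $x_t$ and
$\xi_t$. The iterates stay in $[-1,1]$, where $f'(x)=x$.

\begin{proof}[Proof of Proposition~\ref{prop:examples}(a)]
Let $\xi=\pm1$ with equal weights, and let $\epsilon=1$. Then $\sigma_g=1$, and
$R_T$ has the stated value. Condition on $\xi_0=-1$, an event of probability
$\frac12$. Now $\Delta_0=2q$ has the largest possible magnitude, so $v_t=4q^2$
for all $t\ge0$. Therefore
\[
x_{t+1}=(1-\alpha)x_t+\alpha\xi_t,\qquad \alpha=\frac{\eta q}{1+2q}<\frac18 .
\]
The conditional second moments $y_t$ of $x_t$ satisfy
$y_1=(1-2\alpha)^2\ge\frac12$ and $y_{t+1}=(1-\alpha)^2y_t+\alpha^2$ for
$t\ge1$. They decrease, because $y_1$ exceeds the fixed point
$\alpha/(2-\alpha)$. Let $n=T-1$ and $Y=\frac1n\sum_{t=1}^ny_t$. Summing
$y_{t+1}-y_t\ge\alpha^2-2\alpha y_t$ and using $y_{n+1}\le Y$, we get, with
$u=\alpha\sqrt n$,
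\[
Y\ge\frac{\frac12+n\alpha^2}{1+2\alpha n}
\ge\frac{\frac12+u^2}{(1+2u)\sqrt n}\ge\frac1{3\sqrt n}.
\]
Hence $\Gamma^2\ge(1+nY/2)/T\ge1/(6\sqrt T)$.
\end{proof}

A round-dependent $\gamma_t$ cannot give a constant independent of $\eta$ for all
$T$ either. Give both clients the loss $\phi(x+1)$, so that $\sigma_g=0$, and
keep the other choices of (a). The term $t=0$ shows that $\Gamma^2\ge4/T$, while
$R_T=4\sqrt{2\eta/T}$ tends to zero as $K\to\infty$.

\begin{proof}[Proof of Proposition~\ref{prop:examples}(b)]
Let $\xi=1$ with weight $\frac13$ and $\xi=-\frac12$ with weight $\frac23$. Take
$K=\eta=1$ and $\calib(v)=1+v^{1/16}$. Then
$x_{t+1}=x_t+\gamma\psi(\xi_t-x_t)$, where $\psi(y)=y/(1+|\gamma y|^{1/8})$ is
$1$-Lipschitz. With $c=(1-2^{-1/8})/12$,
\[
|E\psi(\xi)|=\frac13\Big(\frac1{1+(\gamma/2)^{1/8}}-\frac1{1+\gamma^{1/8}}\Big)
\ge c\gamma^{1/8}.
\]
Sum the recursion and take expectations. Since $|Ex_T-x_0|\le2$ and
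$\frac1T\sum_{t<T}E|x_t|\le\Gamma$, we get
$c\gamma^{1/8}\le2/(\gamma T)+\Gamma$. If $\gamma\ge T^{-2/3}$, this gives
$\Gamma\ge cT^{-1/12}-2T^{-1/3}$. If $\gamma<T^{-2/3}$, then
$x_t\ge1-2\gamma t\ge\frac12$ for $t\le T^{2/3}/4$, so
$\Gamma^2\ge T^{-1/3}/16$. In both cases $\Gamma^2=\Omega(T^{-1/3})$.
\end{proof}

\end{document}
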